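# A Two-Step Newton Algorithm for Piecewise Smooth Weighted Complementarity Problems: Order Six at Regular Solutions and a High-Dimensional Barrier for All Evaluation Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step smoothing Newton algorithm of Liu, Liu and Zhang solves the weighted complementarity problem with local order four. Each of its iterations uses two function values, two Jacobians and two matrix factorizations. We give an algorithm that eventually uses the same number of evaluations and one factorization, and that converges locally with order six, up to a logarithmic factor. The data need only be continuous and piecewise $C^4$ near a solution at which all pieces are nonsingular. Neither differentiability nor strict complementarity is required, and the rate holds for almost every choice of a fixed auxiliary direction. For monotone $C^1$ data, every accumulation point of the iterates is a solution. We also prove an order barrier. If $\rho>2^{p/2}3^{q/2}$ and the dimension is large enough, every deterministic method with $p$ values and $q$ Jacobians per iteration has R-order at most $\rho$ on some smooth regular problem. The method may have unlimited memory and may order its evaluations adaptively. For $p=q=2$, the barrier equals six.

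**Keywords:** weighted complementarity problem; two-step Newton method; piecewise smooth equations; optimal order of convergence

**MSC:** 65K05; 90C33; 65H10

## 1. Introduction

Given $w\in R^n_+$ and $G:R^{2n+m}\to R^{n+m}$, the weighted complementarity problem (WCP) asks for $z=(x,y,u)$ with

$$x\ge0,\qquad y\ge0,\qquad xy=w,\qquad G(x,y,u)=0, \tag{1}$$

where $xy$ is the componentwise product. Potra [1] introduced this model for equilibrium and centering problems.

Smoothing Newton algorithms for (1) converge quadratically under suitable regularity conditions [2], and a second Newton-type step raises the order to three [3,4]. Liu, Liu and Zhang [5, Theorem 6] reach order four with two full Newton steps. They assume monotonicity, nonsingularity of the generalized Jacobian, and Lipschitz continuity of the Jacobians of $G$ and of the smoothed system. The last condition forces strict complementarity.

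For smooth equations, Jarratt's method [6] has sixth-order extensions that use two values and two Jacobians [7,8]. Their analysis applies a single Taylor expansion at several evaluation points. It breaks down when a kink passes through the solution, because those points may lie in different pieces. For piecewise smooth equations, the classical result is the quadratic convergence of Newton's method [9].

In the opposite direction, Kung and Traub [10] conjectured that a scalar iteration without memory that uses $k$ evaluations has order at most $2^{k-1}$. Colbrook [11] recently proved this. For systems, Castro Marín [12] proved the corresponding Cordero–Torregrosa bound $2^{p+q-1}$ for memoryless methods with $p$ values and $q$ Jacobians. For the budget of [5], this bound is eight.

Our contributions are the following.

- **Order six without differentiability (Theorem 3).** We use two values, two Jacobians and one factorization per iteration. The map $G$ may be any continuous piecewise $C^4$ map with nonsingular pieces, and the algorithm is not told which piece is active. Small shifts along a fixed generic direction keep all evaluation points in a thin cone, on which $G$ has a single Taylor polynomial.
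- **A barrier for every schedule (Theorem 4).** As the dimension grows, the order that a deterministic method can guarantee with $p$ values and $q$ Jacobians per iteration is at most $2^{p/2}3^{q/2}+o(1)$. Memory and adaptive scheduling are allowed. The barrier is attained for $p=q=2$.
- **The role of smoothness (Proposition 1).** Piecewise $C^4$ smoothness neither implies nor follows from Lipschitz continuity of $G'$. Under the latter condition alone, no deterministic method with this budget can guarantee an order above four when $n\ge7$.

The unshifted sixth-order formula comes from [7,8], and the safeguard is a variant of the smoothing Newton step of Qi, Sun and Zhou [13]. Cones of iterates are familiar from Newton's method at singular roots [14]. Perturbations that are invisible to all queries, and directions orthogonal to the queries, are standard tools for lower bounds [15–17]. What is new here is the shifted iteration and the estimate of Lemma 5.

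Section 2 gives the reformulations and assumptions, and Section 3 states the algorithm. Sections 4 and 5 treat global and local convergence. Section 6 proves the barrier, and Section 7 concludes.

## 2. Preliminaries

As in [5], put

$$\varphi_c(\xi,a,b)=\sqrt{a^2+b^2+2c+4\xi^2}-(a+b),\qquad F(\xi,z)=\big(\xi,\ (\varphi_{w_i}(\xi,x_i,y_i))_{i=1}^n,\ G(z)\big).$$

Then $z$ solves (1) if and only if $F(0,z)=0$. Let $\gamma=1/(2+2\sqrt n)\le 1/4$. Since $\varphi_c$ is 2-Lipschitz in $\xi$,

$$\gamma\|F(0,z)\|\le\|F(\xi,z)\|,\qquad\text{and}\qquad \gamma\|F(\xi,z)\|\le\xi\ \text{ if }\ \xi=\|F(0,z)\|. \tag{2}$$

The next assumption is used only for the safeguard. It is the monotonicity assumption of [5], with the rank condition placed on $G'_u$.

**Assumption 1.** *$G$ is $C^1$. At every point, $\operatorname{rank}G'_u=m$, and $G'_x\Delta x+G'_y\Delta y+G'_u\Delta u=0$ implies $\langle\Delta x,\Delta y\rangle\ge0$.*

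Under this assumption, $F'(\xi,z)$ is nonsingular for $\xi>0$. Indeed, a vector in its kernel has $\Delta\xi=0$ and $D_1\Delta x+D_2\Delta y=0$, where $D_1,D_2$ are diagonal with negative diagonal entries. Monotonicity then gives $\Delta x=\Delta y=0$, and the rank condition gives $\Delta u=0$.

The fast steps use the residual

$$\Theta(z)=\Big((x_iy_i-w_i)_{w_i>0},\ (\min\{x_i,y_i\})_{w_i=0},\ G(z)\Big).$$

**Assumption 2.** *The point $z^*$ solves (1), and the following hold.*

1. *Near $z^*$, $G$ is continuous and agrees at each point with one of finitely many $C^4$ maps $G_\nu$. A Jacobian evaluation at $z$ returns $G_\nu'(z)$ for some $\nu$ with $G_\nu(z)=G(z)$.*
2. *Call a piece any map that vanishes at $z^*$ and arises from $\Theta$ by replacing $G$ with some $G_\nu$ and each minimum with one of its arguments. Every piece has a nonsingular Jacobian at $z^*$.*

Let $D(z)$ be the resulting Jacobian of $\Theta$, with ties in the minima broken arbitrarily. If $G$ is differentiable at $z$, then $G'(z)$ is an admissible answer in part 1. To see this, note that the kernels of $G'(z)-G'_\nu(z)$ for active $\nu$ cover the whole space, so one of them is the whole space.

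When $G$ is $C^4$, part 2 follows from the nonsingularity hypothesis of [5]. Up to row scaling, the Jacobian of each piece is the $z$-block of an element of $\partial F(0,z^*)$. Assumption 2 also covers $G(x,y)=y-\sinh x-|x|/2$ with $w=0$. There, differentiability and strict complementarity both fail at the solution.

**Lemma 1.** *Under Assumption 2, the quantities $\|z-z^*\|$, $\|\Theta(z)\|$ and $\|F(0,z)\|$ are within constant factors of one another near $z^*$.*

**Proof of Lemma 1.** Near $z^*$, $\Theta(z)$ is the value of some piece, so $\|\Theta(z)\|$ is comparable with $\|z-z^*\|$. Clearly $\|F(0,z)\|=O(\|z-z^*\|)$. Finally, $\|\Theta(z)\|=O(\|F(0,z)\|)$ by the identity

$$2(c-ab)=\varphi_c(0,a,b)\big(\sqrt{a^2+b^2+2c}+a+b\big)$$

and the inequality $(2-\sqrt2)|\min\{a,b\}|\le|\varphi_0(0,a,b)|$ of Tseng [18]. □

## 3. Description of the Method

Fix a unit vector $e\in R^{2n+m}$, and let $\kappa(\tau)=1+|\log\tau|$. A *trial from $z$* sets $\tau=\|\Theta(z)\|$, $\kappa=\kappa(\tau)$ and $M=D(z)$, and computes

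$$\begin{aligned}
d&=-M^{-1}\Theta(z),\qquad N=\tfrac32M^{-1}\big(D(z+\tfrac23d)-M\big),\\
s&=z+\big(I-\tfrac12N+\tfrac12N^2\big)d+\kappa\tau^4e,\\
\hat z&=s-(I-N)M^{-1}\Theta(s)+\kappa^2\tau^6e,\qquad \hat\xi=\|F(0,\hat z)\|.
\end{aligned} \tag{3}$$

The trial fails if $\tau=0$ or $M$ is singular. At iteration $k$, with $\psi_k=\|F(\xi_k,z^k)\|$, it *succeeds* if

$$\|\Theta(\hat z)\|\le\kappa^3\tau^6\qquad\text{and}\qquad\|F(\hat\xi,\hat z)\|\le\psi_k/2. \tag{4}$$

**Algorithm 1** A Shifted Two-Step Newton Method

**Step 0.** Choose $z^0$ and $e$. Set $\xi_0=\|F(0,z^0)\|$ and $k=0$.

**Step 1.** If $F(0,z^k)=0$, stop.

**Step 2.** Make a trial from $z^k$. If it succeeds, set $(\xi_{k+1},z^{k+1})=(\hat\xi,\hat z)$ and go to Step 5.

**Step 3.** If $r=\|\Theta(z^k)\|>0$, make a trial from $z^k+\kappa(r)re$. If it succeeds, set $(\xi_{k+1},z^{k+1})=(\hat\xi,\hat z)$ and go to Step 5.

**Step 4.** Solve $F'(\xi_k,z^k)\Delta^k=-F(\xi_k,z^k)+(\gamma\psi_k,0)$. Let $\beta_k$ be the largest $\beta\in\{1,\frac12,\frac14,\dots\}$ with

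$$\|F((\xi_k,z^k)+\beta\Delta^k)\|\le(1-\beta/2)\psi_k.$$

Set $(\xi_{k+1},z^{k+1})=(\xi_k,z^k)+\beta_k\Delta^k$.

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 1.** A successful Step 2 evaluates two Jacobians and two new values, $G(s)$ and $G(\hat z)$. The matrix $N$ is only applied to vectors. Hence one factorization of $M$ and five solves with its factors suffice.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is well defined, $\{\psi_k\}$ decreases, and $\xi_k\ge\gamma\psi_k$.*

**Proof of Theorem 1.** By (2), the inequality holds initially and after every successful trial. Suppose it holds at an iteration that reaches Step 4. Then $\xi_k>0$, so $\Delta^k$ exists, and

$$\|F((\xi_k,z^k)+\beta\Delta^k)\|\le(1-\beta+\gamma\beta)\psi_k+o(\beta). \tag{5}$$

Since $\gamma\le1/4$, the line search terminates. Moreover, $\xi_{k+1}=(1-\beta_k)\xi_k+\beta_k\gamma\psi_k\ge\gamma\psi_k\ge\gamma\psi_{k+1}$. □

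## 4. Global Convergence

**Theorem 2.** *Under Assumption 1, every accumulation point of $\{z^k\}$ solves (1).*

**Proof of Theorem 2.** Suppose an accumulation point exists and $\psi_k\downarrow\psi_*>0$. Then only finitely many trials succeed, and $\xi_k\in[\gamma\psi_*,\psi_0]$. A subsequence of $(\xi_k,z^k)$ therefore converges to a point near which $F$ is $C^1$ with a nonsingular Jacobian.

Along this subsequence, $\Delta^k$ is bounded and the remainder in (5) is uniform. Thus $\beta_k$ is bounded away from zero, which contradicts $\psi_{k+1}/\psi_k\to1$. Hence $\psi_*=0$, and (2) gives $F(0,z^k)\to0$. □

## 5. Local Convergence

For $\eta\in(0,1)$, let $\mathcal C_\eta=\{z^*+t(e+v):t>0,\ \|v\|<\eta\}$.

**Lemma 2.** *Let Assumption 2 hold. For almost every unit vector $e$, there exist $\eta\in(0,1)$ and a polynomial map $P$ of degree at most three, with $P(z^*)=0$ and $P'(z^*)$ nonsingular, such that*

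$$\Theta(z)=P(z)+O(\|z-z^*\|^4),\qquad D(z)=P'(z)+O(\|z-z^*\|^3) \tag{6}$$

*for $z\in\mathcal C_\eta$ near $z^*$.*

**Proof of Lemma 2.** Group the pieces according to their cubic Taylor polynomials at $z^*$. For two different groups, take the lowest nonzero homogeneous part of the difference of these polynomials. Its zeros on the unit sphere form a null set. Choose $e$ outside the finitely many null sets obtained in this way.

For small $\eta$ and a small ball $U$ about $z^*$, pieces from different groups take different values at every point of $\mathcal C_\eta\cap U$. For each group, consider the points of $\mathcal C_\eta\cap U$ at which $\Theta$ agrees with a member of that group. These finitely many sets are relatively closed and disjoint, and they cover the connected set $\mathcal C_\eta\cap U$. So only one of them is nonempty. The Taylor polynomial of its group satisfies (6). □

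**Lemma 3.** *Let $e$ and $\eta$ be as in Lemma 2. If $z\in\mathcal C_{\eta/2}$ is close enough to $z^*$, then the trial from $z$ gives $\hat z\in\mathcal C_{\eta/2}$ and satisfies the first inequality in (4).*

**Proof of Lemma 3.** Put $\varepsilon=\|z-z^*\|$, which is comparable with $\tau$. Let $R=P'(z)^{-1}P$, $R_2=R''(z)$ and $R_3=R'''(z)$. By (6),

$$d=-R(z)+O(\varepsilon^4)=z^*-z+O(\varepsilon^2).$$

Thus $z+\frac23d=z^*+\frac13(z-z^*)+O(\varepsilon^2)$ lies in $\mathcal C_\eta$. Applying (6) at this point gives

$$N=R_2[d,\cdot]+\tfrac13R_3[d,d,\cdot]+O(\varepsilon^3).$$

For $\Delta=(I-\frac12N+\frac12N^2)d$, it follows that

$$\begin{aligned}
\Delta&=d-\tfrac12R_2[d,d]-\tfrac16R_3[d,d,d]+\tfrac12R_2[d,R_2[d,d]]+O(\varepsilon^4),\\
\tfrac12R_2[\Delta,\Delta]&=\tfrac12R_2[d,d]-\tfrac12R_2[d,R_2[d,d]]+O(\varepsilon^4).
\end{aligned}$$

Consequently,

$$R(z+\Delta)=R(z)+\Delta+\tfrac12R_2[\Delta,\Delta]+\tfrac16R_3[\Delta,\Delta,\Delta]=O(\varepsilon^4).$$

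So $z+\Delta-z^*=O(\varepsilon^4)$, and $s-z^*=\kappa\tau^4(e+O(1/\kappa))$. Since $\kappa\to\infty$ as $\varepsilon\to0$, the point $s$ also lies in $\mathcal C_\eta$.

Next, $R'(z^*)=I+N+O(\varepsilon^2)$. Hence (6) at $s$ yields

$$M^{-1}\Theta(s)=\big(I+N+O(\varepsilon^2)\big)(s-z^*).$$

As $(I-N)(I+N)=I+O(\varepsilon^2)$, we obtain $\hat z-z^*=\kappa^2\tau^6(e+O(1/\kappa))$. Both assertions follow. □

**Theorem 3.** *Let Assumption 2 hold. For almost every unit vector $e$, there is a neighborhood of $z^*$ with the following property. Once an iterate lies in it, Step 4 is never used again, and either the algorithm stops at $z^*$ or $z^k\to z^*$. In the latter case, Step 2 succeeds for all large $k$, and*

$$\|z^{k+1}-z^*\|=O\Big(\|z^k-z^*\|^6\,\big|\log\|z^k-z^*\|\big|^3\Big). \tag{7}$$

*In particular, $\|z^k-z^*\|\le\exp(-c\,6^k)$ for some $c>0$ and all large $k$.*

**Proof of Theorem 3.** Let $\varepsilon=\|z^k-z^*\|>0$ be small. Near $z^*$, both $D$ and $D^{-1}$ are bounded. So the trials of Steps 2 and 3 are defined, and they end within $O(\varepsilon|\log\varepsilon|)$ of $z^*$.

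If either trial satisfies the first inequality in (4), Lemma 1 gives $\|\hat z-z^*\|=O(\varepsilon^5)$. The second inequality then holds too, by (2) and Lemma 1.

The starting point in Step 3 equals $z^*+\kappa(r)r\,(e+O(1/\kappa(r)))$, so it lies in $\mathcal C_{\eta/2}$. By Lemma 3, Step 3 succeeds whenever it is reached. Thus $\|z^{k+1}-z^*\|=O(\varepsilon^5)$ in every case, which proves convergence without Step 4.

If Step 3 is used once in this neighborhood, Lemma 3 places all later iterates in $\mathcal C_{\eta/2}$, and Step 2 succeeds from then on. Hence Step 2 succeeds for all large $k$, and (4) gives (7).

Finally, $a_k=-\log\|z^k-z^*\|$ satisfies $a_{k+1}\ge6a_k(1-O(a_k^{-1}\log a_k))$. These relative losses are summable, because $a_k$ grows at least geometrically. □

If Assumption 1 also holds, Theorem 3 applies from an arbitrary starting point whenever some accumulation point satisfies Assumption 2 and $e$ avoids the corresponding null set.

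## 6. The Order Barrier

For integers $p,q\ge1$, a *$(p,q)$-method* is a deterministic procedure that, in each iteration, queries at most $p$ values and $q$ Jacobians of $G$ and then announces an iterate. The type and location of each query, and the iterates, may be arbitrary functions of $w$ and all earlier answers. By adding dummy queries, we assume that the counts are exactly $p$ and $q$.

Call a problem *regular* if it satisfies Assumption 1 and has a unique solution $z^*$, which is strictly complementary and has $F'(0,z^*)$ nonsingular. Regular problems with $G'$ Lipschitz satisfy the hypotheses of [5, Theorem 6], with its monotonicity assumption read as Assumption 1.

**Theorem 4.** *Let $\rho>2^{p/2}3^{q/2}$. There is $n_0=n_0(p,q,\rho)$ such that the following holds for $n\ge n_0$, $m=0$ and every $w\in R^n_+$. For each $(p,q)$-method, there are a regular problem with $G\in C^\infty$ and a constant $C$ such that*

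$$\|z^k-z^*\|\ge\exp(-C\rho^k)\qquad\text{for all }k.$$

### 6.1. Construction of the Problem

Let $Q=[-1,1]^n$. Let $\Pi:Q\to R^n$ be $C^1$, with supremum norm and Lipschitz constant at most $1/4$. Put

$$G(x,y)=t-\Pi(t),\qquad t=\tanh(x-y-\mathbf 1)\ \text{ componentwise}. \tag{8}$$

Let $\zeta$ be the fixed point of $\Pi$. The unique solution of (1) has $x-y=\mathbf 1+\operatorname{artanh}\zeta>0$. The kernel of $G'$ is $\{\Delta x=\Delta y\}$ everywhere, so the problem is regular.

Queries of $G$ and $G'$ amount to queries of $\Pi$ and $\Pi'$ at points $t_1,t_2,\dots\in Q$. Let $o_j$ be the $t$-coordinate of the iterate announced after $j$ queries, with $o_j=0$ if none is announced.

For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, $|f|\le\|f\|_1$ on $Q$, and $\sum_i\|\partial_if\|_1\le\deg f\cdot\|f\|_1$. Relative to the first $j$ queries, define three spaces of polynomials:

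- $\mathcal Z_j$: those vanishing at every query point;
- $\mathcal H_j$: those vanishing at every Jacobian query point;
- $\mathcal N_j$: those with zero value at every value query and zero gradient at every Jacobian query.

Then $\mathcal Z_j\subset\mathcal H_j$ and $\mathcal Z_j\mathcal H_j\subset\mathcal N_j$. Also, partial derivatives of members of $\mathcal N_j$ belong to $\mathcal H_j$.

Fix $\theta\in(0,1]$, and put $\theta_j=\theta\,10^{-j^2-2}$ and $n'=n-2$. Start with $\Pi_0=0$, $\zeta_0=0$, $f_1=1$ and $\phi_1=1$. When the method names $t_j$, proceed as follows.

1. Choose a unit vector $v_j$ orthogonal to $o_{j-1}-\zeta_{j-1}$ and to $t_i-\zeta_{j-1}$ for $j-n'<i\le j$. These are at most $n-1$ conditions.
2. Answer the query using $\Pi_j=\Pi_{j-1}+\theta_jf_jv_j$. Let $\zeta_j$ be the fixed point of $\Pi_j$, and put $\delta_j=\theta_j\phi_j$.
3. Let $\varsigma_j$ be the maximum of $f(\zeta_j)$ over $f\in\mathcal N_j$ with $\deg f\le2\cdot10^j$ and $\|f\|_1\le1$. Put $\phi_{j+1}=\min\{\varsigma_j,\delta_j\}$, and choose $f_{j+1}$ in the same class with $f_{j+1}(\zeta_j)=\phi_{j+1}$.

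The series $\Pi=\sum_j\theta_jf_jv_j$ converges on $Q$ together with all its derivatives. It and its partial sums satisfy the bounds $1/4$. Since $f_i\in\mathcal N_j$ for $i>j$, the map $\Pi$ reproduces every answer. For small $\theta$, the solution is arbitrarily close to that of the problem with $\Pi=0$, so the theorem also applies to methods started near the solution.

We have $\zeta_j-\zeta_{j-1}=\delta_jv_j+\Pi_j(\zeta_j)-\Pi_j(\zeta_{j-1})$. Hence this displacement has norm at most $\frac43\delta_j$, and its $v_j$-component is at least $\frac23\delta_j$. As $\delta_{j+1}\le\delta_j/100$, every $\zeta'\in\{\zeta_j,\zeta_{j+1},\dots,\zeta\}$ satisfies

$$\|\zeta'-\zeta_{j-1}\|\le2\delta_j,\qquad\langle v_j,\zeta'-\zeta_{j-1}\rangle\ge\delta_j/2. \tag{9}$$

In particular,

$$\|o_j-\zeta\|\ge\delta_{j+1}/2. \tag{10}$$

Let $\ell_i(t)=\langle v_i,t-\zeta_{i-1}\rangle/(2\sqrt n)$, so that $\|\ell_i\|_1\le1$. The product $\pi_j=\ell_j\prod_{i\le j-n'}\ell_i$ belongs to $\mathcal Z_j$. Since $\pi_j^2\in\mathcal N_j$, induction with (9) shows that every $\phi_j$ is positive.

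### 6.2. Levels of Polynomials

Call $f$ *normalized* if $f(\zeta)=1$, and call $\lambda(f)=\log\|f\|_1\ge0$ its *level*. Define

$$E_j=\log(1/\phi_{j+1}),\qquad B_j=\min\{\lambda(H):H\in\mathcal H_j\text{ normalized},\ \deg H\le10^j\},$$

$$L_j=C_nj^3+\sum_{1\le i\le j-n'}E_{i-1},$$

where $C_n\ge1$ is large in terms of $n$ and $\theta$. The sequence $E_j$ is increasing. We write $X\preceq Y$ if $X\le Y+CL_k$, where $k$ is the last query under discussion and $C$ depends only on $p$ and $q$.

The construction has three properties.

**(P1)** The normalized polynomial $Z_j=\pi_j/\pi_j(\zeta)\in\mathcal Z_j$ has degree at most $j$, and $\lambda(Z_j)\preceq E_{j-1}$.

**(P2)** There is a normalized $\Gamma\in\mathcal N_j$ of degree at most $2\cdot10^j$ with $\lambda(\Gamma)\preceq E_j$.

**(P3)** If $f\in\mathcal N_j$ is normalized and $\deg f\le2\cdot10^j$, then $E_j\preceq\max\{E_{j-1},\lambda(f)\}$.

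Property (P1) follows from (9). Also by (9), a polynomial of norm at most one and degree at most $2\cdot10^j$ changes by at most $\phi_{j+1}/2$ between $\zeta_j$ and $\zeta$. Applied to $f_{j+1}$, this gives (P2). Applied to $f/\|f\|_1$, it gives $1/\|f\|_1\le\varsigma_j+\phi_{j+1}/2$. This proves (P3), because $\phi_{j+1}$ equals either $\varsigma_j$ or $\theta_j\phi_j$.

Since $Z_j\in\mathcal H_j$ and $Z_j\mathcal H_j\subset\mathcal N_j$, we obtain

$$B_j\preceq E_{j-1},\qquad E_j\preceq E_{j-1}+B_j. \tag{11}$$

Moreover, $B_j\le B_{j-1}$ when query $j$ is a value query.

Fix a sufficiently small absolute constant $\sigma>0$. We write $X\approx Y$ if $|X-Y|$ is at most an absolute multiple of $\sigma$. The following observation will be used without comment. If $f=\sum_ic_ig_i$ with normalized $g_i$ and $\sum_i|c_i|\le C|f(\zeta)|$, then $\lambda(f/f(\zeta))\preceq\max_i\lambda(g_i)$.

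**Lemma 4.** *Let query $k$ be a Jacobian query at $a$. Let $H,K\in\mathcal H_{k-1}$, $Z\in\mathcal Z_{k-1}$ and $f$ be normalized polynomials of degree at most $10^{k-1}$.*

1. *If $|K(a)-H(a)|\ge\sigma|H(a)|$, then $B_k\preceq\max\{\lambda(H),\lambda(K)\}$.*
2. *If $|f(a)-1|\ge\sigma$, then $B_k\preceq\lambda(H)+\lambda(f)$.*
3. *At least one of the following holds:*
   - *(a) $B_k\preceq\max\{\lambda(H),\lambda(Z)\}$;*
   - *(b) $E_k\preceq\max\{E_{k-1},\ \lambda(Z)+2\lambda(H),\ 2\lambda(Z)\}$;*
   - *(c) $H(a)\approx2/3$.*

**Proof of Lemma 4.** Put $h=H(a)$. For part 1, use $H$ if $h=0$, and $K-K(a)H/h$ otherwise. For part 2, use $H\cdot(f-f(a))$.

For part 3, part 1 gives (a) unless $h\ne0$ and $r=Z(a)/h\approx1$. The polynomial

$$Z\big[2Z(a)(H^2-2hH)+h^2Z\big] \tag{12}$$

lies in $\mathcal Z_{k-1}\mathcal H_{k-1}$ and has zero gradient at $a$, so it belongs to $\mathcal N_k$. After division by $h$, it is a combination of $ZH^2$, $ZH$ and $Z^2$ with coefficients $O(1+|h|)$. Its value at $\zeta$ is then $2r-h(4r-1)$. Hence (P3) gives (b), unless $h\approx2/3$. □

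### 6.3. The Growth Estimate

For $j\ge1$, define

$$\Phi_j=\max\Big\{\sqrt2E_j,\ E_j+B_j,\ \min\{\sqrt6E_{j-1},\sqrt8B_j\}\Big\}.$$

**Lemma 5.** *If query $j+1$ is a value query and the next $r\ge0$ queries are Jacobian queries, then*

$$\Phi_{j+1+r}\preceq\sqrt2\cdot3^{r/2}\,\Phi_j.$$

**Proof of Lemma 5.** Note that $r\le2q$. Measure all levels and error terms in units of $\Phi_j$. Put $c=E_j$ and $b=B_j$. By the definition of $\Phi_j$ and (11),

$$c\le1/\sqrt2,\qquad b+c\le1,\qquad b\preceq1/\sqrt6,\qquad c+2b\preceq1+1/\sqrt6<\sqrt2. \tag{13}$$

Let $H\in\mathcal H_j=\mathcal H_{j+1}$ attain $B_j$, and let $S=Z_{j+1}$, so that $\lambda(S)\preceq c$. For $0\le i\le r$, write

$$a_i=t_{j+1+i},\quad H_i=H(a_i),\quad S_i=S(a_i),\quad \alpha_i=E_{j+1+i},\quad \beta_i=B_{j+1+i}.$$

By (11),

$$\beta_0\le b,\qquad \alpha_0\preceq1,\qquad \beta_i\preceq\alpha_{i-1},\qquad \alpha_i\preceq\alpha_{i-1}+\beta_i. \tag{14}$$

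For $r=0$, the assertion follows from $\Phi_{j+1}\le\max\{\sqrt2\alpha_0,\ \alpha_0+b,\ \sqrt8b\}$. For $r\ge1$, we bound the minimum in $\Phi_{j+1+r}$ by $\sqrt6\alpha_{r-1}$. It then suffices to prove

$$\alpha_i\preceq3^{i/2},\qquad \alpha_i+\beta_i\preceq\sqrt2\cdot3^{i/2}\qquad(1\le i\le r). \tag{15}$$

All polynomials below respect the degree limits, since these limits grow tenfold with each query.

**Case $i=1$.** We claim that one of the following holds:

$$\text{(I) }\alpha_1\preceq\sqrt2,\qquad\text{(II) }\beta_1\preceq1/\sqrt2,\qquad\text{(III) }\alpha_0\preceq2/\sqrt6.$$

Apply Lemma 4(3) to $S$ and $H$ at $a_1$. By (13), alternative (a) gives (II) and (b) gives (I). So suppose $H_1\approx2/3$. Lemma 4(2) gives $\beta_1\preceq2b$, which is (II) if $\sqrt8b\le1$.

Otherwise $\sqrt6E_{j-1}\le1$, so $Y=Z_j$ has level $\preceq1/\sqrt6$. By Lemma 4(1), either (II) holds or $S_1\approx Y(a_1)\approx2/3$. Assume the latter, and take $\Gamma\in\mathcal N_j$ from (P2).

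If $|\Gamma(a_0)|>2Y(a_0)^2$, then

$$Y^2-\frac{Y(a_0)^2}{\Gamma(a_0)}\,\Gamma$$

belongs to $\mathcal N_{j+1}$ and is at least $1/2$ at $\zeta$. This gives (III).

Now let $|\Gamma(a_0)|\le2Y(a_0)^2$. The polynomial $g(t)=\langle\nabla\Gamma(t),t-a_1\rangle$ belongs to $\mathcal H_{j+2}$, and $\|g\|_1\le4\cdot10^j\|\Gamma\|_1$. Thus (II) holds unless $g(\zeta)\approx0$, which we assume.

Put $\ell=S-S_1Y/Y(a_1)\in\mathcal Z_j$. Then $\ell(a_1)=0$, $\ell(\zeta)\approx0$ and $\ell(a_0)=-S_1Y(a_0)/Y(a_1)$. Hence $\Gamma(a_0)=\nu\,\ell(a_0)^2$ for some $\nu$ with $|\nu|\le3$. Consider

$$f=\Gamma-Sg/S_1-\nu\ell^2.$$

Each term belongs to $\mathcal N_j$, and $f(a_0)=0$. Also $\nabla f(a_1)=0$, because $g(a_1)=0$ and $\nabla g(a_1)=\nabla\Gamma(a_1)$. So $f\in\mathcal N_{j+2}$, with $f(\zeta)\approx1$ and $\log\|f\|_1\preceq\sqrt2$. This gives (I) and proves the claim.

Under (I), $\alpha_1+\beta_1\preceq\sqrt2+1<\sqrt6$. Under (II) or (III), (14) gives

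$$\beta_1\preceq2/\sqrt6,\qquad \alpha_1+\beta_1\preceq\alpha_0+2\beta_1\preceq\sqrt6. \tag{16}$$

In all three cases, $\alpha_1\preceq1+1/\sqrt2<1.71<\sqrt3$. Thus (15) holds for $i=1$.

**Case $i=2$.** We claim that (I) or one of the following holds:

$$\text{(IV) }\beta_2\preceq3/\sqrt6,\qquad\text{(V) }\alpha_2\preceq\sqrt6.$$

We may assume (16). Apply Lemma 4(3) at $a_2$ to $Z_{j+2}$ and a polynomial $\tilde H$ attaining $\beta_1$. Alternative (a) gives (IV), and (b) gives (V). So suppose $\tilde H(a_2)\approx2/3$. We narrow down the positions of $a_1$ and $a_2$ in four steps.

- If $|H_2-1|\ge\sigma$, Lemma 4(2) gives $\beta_2\preceq\beta_1+b$, and hence (IV). So assume $|H_2-1|<\sigma$.
- If $|H_1-1|\ge100\sigma$, then $H(H-H_1)/(1-H_1)\in\mathcal H_{j+2}$ has level $\preceq2b$ and is at least $0.9$ at $a_2$. Comparing it with $\tilde H$ by Lemma 4(1) gives (IV). So assume $H_1\approx1$.
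- Polynomial (12), formed from $S$ and $H$ at $a_1$, has coefficients $O(1+|S_1|)$ and value $2S_1(1-2H_1)+H_1^2$ at $\zeta$. It gives (I) unless $S_1\approx1/2$, which we assume.
- The polynomial $(S-S_1H/H_1)/(1-S_1/H_1)\in\mathcal H_{j+2}$ has level $\preceq c$. By Lemma 4(1), it gives (IV) unless its value at $a_2$ is $\approx2/3$. So assume $S_2\approx5/6$.

Now put

$$f=\int_0^S(\tau-S_1)(\tau-S_2)\,d\tau-S_1S_2\,S\,(1-H/H_1)^2(1-H/H_2)^2.$$

It vanishes at all earlier value queries, where $S=0$. Its gradient vanishes at $a_1$, at $a_2$, and at the earlier Jacobian queries, where $S=H=0$. So $f\in\mathcal N_{j+3}$. Moreover, $f(\zeta)\approx1/12$, and

$$\log\|f\|_1\preceq\max\{3c,\ c+4b\}\preceq1+3/\sqrt6<\sqrt6.$$

This gives (V) and proves the claim.

By (14), the pair $(\alpha_2,\beta_2)$ is bounded, in the sense of $\preceq$, by $(2\sqrt2,\sqrt2)$ under (I), by $(2.94,1.23)$ under (IV), and by $(\sqrt6,1.71)$ under (V). Each of these bounds implies (15) for $i=2$.

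**Case $i=3$.** Under (V), (14) gives $\beta_3\preceq\sqrt6$ and $\alpha_3\preceq2\sqrt6$, which suffices. Under (I) or (IV), we have

$$\beta_2\preceq\sqrt2,\qquad \alpha_2\preceq2.94,\qquad \alpha_1+2\beta_2\preceq3\sqrt2.$$

We claim that one of the following then holds:

$$\text{(VI) }\beta_3\preceq3/\sqrt2,\qquad\text{(VII) }\alpha_3\preceq3\sqrt2.$$

Apply Lemma 4(3) at $a_3$ to $Z_{j+3}$ and a polynomial $\tilde H$ attaining $\beta_2$. Alternative (a) gives (VI), and (b) gives (VII). So suppose $\tilde H(a_3)\approx2/3$. By Lemma 4(2), (VI) holds unless $|H_3-1|<\sigma$ and $|S_3-1|<\sigma$, which we assume.

If $|S_1-1|$ and $|S_2-1|$ are both at least $100\sigma$, then

$$\frac{H(S-S_1)(S-S_2)}{(1-S_1)(1-S_2)}\in\mathcal H_{j+3}$$

has level $\preceq b+2c<1.71$ and is at least $0.9$ at $a_3$. Lemma 4(1) gives (VI).

Otherwise $S_l\approx1$ for some $l\in\{1,2\}$. Let $l'$ be the other index. The polynomial

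$$\int_0^S\tau(\tau-S_3)(\tau-S_l)(\tau-S_{l'})^2\,d\tau$$

belongs to $\mathcal N_{j+4}$ and has degree six in $S$, with coefficients $O(1+S_{l'}^2)$. On $[0,1]$ we have $(\tau-S_3)(\tau-S_l)\approx(1-\tau)^2$. So its value at $\zeta$ is at least a positive absolute multiple of $1+S_{l'}^2$. Since $6c\le3\sqrt2$, this gives (VII).

By (14), either alternative yields $\alpha_3\preceq5.07<3^{3/2}$ and $\alpha_3+\beta_3\preceq7.2<3\sqrt6$.

**Case $i\ge4$.** Let $P(s)=\int_0^s\tau\prod_{l=1}^i(\tau-S_l)^2\,d\tau$. Then $P(S)\in\mathcal N_{j+1+i}$. Since $P'\ge0$ on $[0,1]$ and $i\le2q$, equivalence of norms gives $\|P\|_1\le CP(1)$. By (P3) and induction,

$$\alpha_i\preceq\max\{\alpha_{i-1},(2i+2)c\}\preceq\sqrt2(i+1)\le(\sqrt6-1)\,3^{(i-1)/2}.$$

Together with $\beta_i\preceq\alpha_{i-1}\preceq3^{(i-1)/2}$, this proves (15). □

**Proof of Theorem 4.** Write $\rho=2^{p/2}3^{q/2}\mu^{p+q}$. We may assume $1<\mu\le2$. Give weight $\sqrt2\mu$ to each value query and $\sqrt3\mu$ to each Jacobian query, and let $W_j$ be the product of the first $j$ weights.

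Call $j\ge1$ a *checkpoint* if query $j+1$ is a value query. Consecutive checkpoints differ by at most $2q+1$. We show by induction that $\Phi_j\le AW_j$ at all checkpoints, for a suitable constant $A$.

Let $j<j'$ be consecutive checkpoints, and let $n'\ge4q+2$. Each term $E_{i-1}$ in $L_{j'}$ is at most $\Phi$ at the first checkpoint not below $i-1$, and that checkpoint is at most $j$. Since every weight is at least $\sqrt2$, the induction hypothesis gives

$$L_{j'}\le C_nj'^3+C\,2^{-n'/2}AW_{j'}.$$

By Lemma 5,

$$\Phi_{j'}\le\big(\mu^{-1}+C\,2^{-n'/2}\big)AW_{j'}+CC_nj'^3,$$

where $C$ depends only on $p$ and $q$. Choose $n_0$ so that $C2^{-n'/2}\le(1-\mu^{-1})/2$ for $n\ge n_0$. Then choose $A$ large enough to cover the first checkpoint and to ensure $CC_nj^3\le(1-\mu^{-1})AW_j/2$ for all $j$. This closes the induction.

It follows that $E_j=O(W_j)$ for all $j$. After $k$ iterations, $j=k(p+q)$ and $W_j=\rho^k$. The map $(x,y)\mapsto t$ in (8) is $\sqrt2$-Lipschitz, so (10) gives

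$$\|z^k-z^*\|\ge\frac{\theta_{j+1}\exp(-E_j)}{2\sqrt2}\ge\exp(-C'\rho^k)$$

for some constant $C'$. □

### 6.4. Lipschitz Jacobians

**Proposition 1.** *Let $n\ge7$, $m=0$ and $w\in R^n_+$. For each $(2,2)$-method, there are a regular problem with $G'$ Lipschitz and a constant $C$ such that $\|z^k-z^*\|\ge\exp(-C4^k)$ for all $k$.*

**Proof of Proposition 1.** We use (8) again, now adding one term $\theta_lf_lv_l$ per value query, with $\theta_l=\theta2^{-l}$. Let $\omega:R^n\to[0,1]$ be smooth, equal to one for $\|t\|\le1/2$ and to zero for $\|t\|\ge1$.

Suppose all past queries are at distance at least $R_l$ from $\zeta_{l-1}$, starting with $R_1=1$. Run the method with $\Pi_{l-1}$ until it names its next value query. On the way it makes at most four Jacobian queries and announces at most one iterate.

Choose $R\in\{R_l,R_l/2,\dots,R_l/16\}$ so that none of these Jacobian queries has its distance from $\zeta_{l-1}$ in $(R/2,R)$. Then $f_l=R^2\omega((t-\zeta_{l-1})/R)$ changes no answer given so far, and its derivatives up to order two are bounded independently of $l$. Choose $v_l$ orthogonal to the displacements from $\zeta_{l-1}$ of the at most six new points, and answer the value query with $\Pi_l$.

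For small $\theta$, the series converges in $C^2$ and (9) holds with $\delta_l=\theta_lR^2$. We may therefore take $R_{l+1}=\delta_l/2$. This gives $\log(1/\delta_{l+1})\le2\log(1/\delta_l)+O(l)$, and hence $\log(1/\delta_l)=O(2^l)$. By (9), $\|z^k-z^*\|\ge\delta_{2k+1}/(2\sqrt2)$. □

## 7. Conclusions

The four evaluations that give order four in [5] give order six when the data are piecewise $C^4$ with nonsingular pieces and the shift direction is generic. This remains true when $G$ is not differentiable at the solution and strict complementarity fails. By Theorem 4, no deterministic method with this budget can guarantee a larger order in all dimensions, even for $C^\infty$ data, whatever its schedule and memory.

Several points remain open. The global theorem requires $G\in C^1$ and concerns accumulation points. The barrier does not treat randomized methods or determine the best order in a fixed dimension, and we do not claim that it is sharp for $p\ne q$. The results are theoretical, and no numerical experiments are reported.
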